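\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Positioning a Movable Antenna at Minimax Regret:\\ The Price of Slow and Costly Movement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A movable antenna (MA) without channel state information must find a good position by visiting it, under a speed limit and an energy cost, while the channel drifts. Choi \emph{et al.} modeled this task as a non-stationary kernelized bandit and obtained dynamic regret $\tilde O(T^{7/8}V^{1/8})$ over $T$ slots with variation budget $V$. We determine the minimax regret of their model up to constant factors, including its dependence on the actuator. Let $C_0$ be the cost, in time and energy, of crossing the region. For $V\ge1$ and $1+C_0$ at most a small multiple of $T$, the minimax regret is
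$\Theta(\min\{T,(\Lambda V)^{1/3}T^{2/3}+\sqrt{C_0VT}\})$,
where $\Lambda$ grows as $\log(T/V)/\log\log(T/V)$. It is attained by MoveZoom, a deterministic policy that sweeps the region three times per round. The term $\sqrt{C_0VT}$ cannot be avoided even with perfect knowledge of the current channel. We also find the least travel compatible with a given regret, and show that the same rate is achievable without knowing $V$ once $V\ge\log^2T$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A movable antenna (MA) changes its own channel by sliding along a short track, and a small shift can take it out of a fade~\cite{zhu}. Without channel state information (CSI), however, the antenna learns about a position by standing there. The trip takes time and energy, and the channel keeps changing during it. Choi, Tae, Lee, and Hong~\cite{choi} cast this task as a non-stationary kernelized bandit with a reachability constraint. Their MoveUCB policy, tuned to the variation budget $V$, has dynamic regret $\tilde O(T^{3/4}V^{1/4}+\sqrt{C_0}\,T^{7/8}V^{1/8})$, where $C_0$ is the cost of one traversal. They attribute the exponent $7/8$ to the need to travel, and they later extended the method to arrays~\cite{choi2}. No lower bound is given in~\cite{choi}, so the true price of movement was left open.

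More is known when movement is free. For finitely many arms the optimal order is $V^{1/3}T^{2/3}$~\cite{besbes}. For the squared exponential (SE) kernel, regret $\tilde O(V^{1/3}T^{2/3})$ is attained by Hong, Li, and Tewari~\cite{hong} without knowing $V$, and by Iwazaki and Takeno~\cite{rperp}, who also prove a lower bound of order $V^{1/3}T^{2/3}\log^{1/6}T$ on an interval. In the stationary case, one-dimensional lower bounds of order $\sqrt{T\log T/\log\log T}$ appear in~\cite{iwazaki,ma}. The policies of~\cite{hong,rperp} guard against drift by randomizing the position in every slot, which a slow actuator cannot do.

Movement has been studied in other bandit models. Against an adversary, switching and metric costs raise the static regret to order $T^{2/3}$~\cite{dekel,koren}. For a fixed reward function, Chen and Al Kontar~\cite{chen} visit each batch of samples along a short tour. Restarting such a batched method periodically is a natural way to handle drift. But each restart then pays for several tours, and a union bound over the positions inflates the sample sizes. Both losses must be removed to obtain a tight rate.

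This paper makes the following contributions.
\begin{itemize}
\item We propose \textbf{MoveZoom} and prove that its regret is $O((\Lambda V)^{1/3}T^{2/3}+\sqrt{C_0VT})$ under the assumptions of~\cite{choi}, with no hidden logarithms (Theorem~\ref{thm:upper}). It discretizes the region with a Christoffel function and refreshes all accuracy levels in a single sweep.
\item We prove a matching lower bound against the oracle of~\cite{choi}, which is itself slow and pays for its movement (Theorem~\ref{thm:lower}). Its movement term holds even with perfect causal CSI.
\item We deduce that regret $\cR$ requires, and is achievable with, $\Theta(VT/\cR)$ traversals of the region (Corollary~\ref{cor:travel}).
\item We remove the need to know $V$, at the price of replacing $V$ by $V+O(\log^2T)$ (Theorem~\ref{thm:adaptive}).
\end{itemize}

Several ingredients are borrowed. Refining only the promising cells is the zooming principle of~\cite{kleinberg}, and our tests are one-sided sequential tests in the sense of Wald~\cite{wald}. That a near-best arm can be found in one pass without a logarithmic overhead is known from streaming bandits~\cite{assadi,jin}. Lemma~\ref{lem:bern} is a weighted relative of the Bernstein inequality on compact subsets of the line~\cite{totik}, proved by the classical commutator estimate for the Hilbert transform. Adapting to unknown drift through random trials at several scales is due to~\cite{auer19,wei}.

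Section~\ref{sec:model} recalls the model, Section~\ref{sec:alg} describes MoveZoom, and Section~\ref{sec:analysis} analyzes it and states the main results. Section~\ref{sec:conclusion} concludes, and the appendices hold the remaining proofs.

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}

We use the model of~\cite{choi}. Starting from $x_0$, the antenna occupies $x_t\in\cD\triangleq[0,D]$ in slot $t$, subject to $|x_t-x_{t-1}|\le\rho_{\max}$. It earns $g_t(x_t)$, pays $c_{\rm e}|x_t-x_{t-1}|$, and observes $r_t=g_t(x_t)+\xi_t$. The functions $g_t$ are unknown and fixed in advance. Their smoothness is described by the kernel
\begin{equation}
k(x,x')=\sigma_c^2+\sigma_0^2e^{-\frac{(x-x')^2}{2\varsigma_0^2}}
+\sum_{q=1}^Q\sigma_q^2\cos\Big(\frac{2\pi(x-x')}{\lambda_q}\Big)e^{-\frac{(x-x')^2}{2\varsigma_q^2}},\qquad\sigma_0>0,
\label{eq:kernel}
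\end{equation}
with reproducing kernel Hilbert space $\mathcal H_k$. The SE kernel is a special case.

\begin{assumption}[Reward regularity]
\label{as:reward}
$\|g_t\|_{\mathcal H_k}\le B$ and $\|g_t\|_\infty\le g_{\max}$ for all $t$.
\end{assumption}

\begin{assumption}[Observation noise]
\label{as:noise}
Given the past and $x_t$, the noise $\xi_t$ is zero-mean and $R$-sub-Gaussian.
\end{assumption}

\subsection{Problem Formulation}

Let $\mathrm{OPT}_T$ be the largest net reward of a feasible trajectory from $x_0$, chosen with knowledge of $g_1,\dots,g_T$. The dynamic regret is
\begin{equation}
\cR_T\triangleq\mathrm{OPT}_T-\E\sum_{t=1}^T\big(g_t(x_t)-c_{\rm e}|x_t-x_{t-1}|\big).
\end{equation}
Our upper bounds hold for the larger quantity $\bar\cR_T$, in which $\mathrm{OPT}_T$ is replaced by $\sum_t\max_xg_t(x)$. The drift and the actuator enter through
\begin{equation}
V_T\triangleq\sum_{t=1}^{T-1}\|g_{t+1}-g_t\|_\infty,\qquad C_0\triangleq D\Big(c_{\rm e}+\frac1{\rho_{\max}}\Big).
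\end{equation}
This $C_0$ differs from that of~\cite{choi} by a factor controlled by $g_{\max}$. The rate to be established is
\begin{equation}
\Psi(V)\triangleq\min\Big\{T,\ \big(\Lambda(T/V)\,V\big)^{1/3}T^{2/3}+\sqrt{C_0VT}\Big\},
\qquad\Lambda(z)\triangleq\frac{\ln(16+z)}{\ln\ln(16+z)}.
\end{equation}
The function $\Lambda$ is increasing and exceeds one, and $\Lambda(z)\ln\Lambda(z)=\Theta(\ln(16+z))$.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the known quantities $k,D,B,g_{\max},R$. They never depend on $T$, $V$, $c_{\rm e}$, or $\rho_{\max}$.

For the upper bounds we divide the rewards and $c_{\rm e}$ by $\max\{1,2g_{\max},R\}$ and add $1/2$ to the rewards. We may then assume $0\le g_t\le1$ and $R=1$. The original $V_T$ and $C_0$ remain upper bounds on the new ones, which is all that the proofs use.

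\section{Proposed MoveZoom}
\label{sec:alg}

MoveZoom has one tuning parameter, an integer depth $L\ge0$. It works at the accuracy levels $s_\ell\triangleq4^{-\ell}$, $0\le\ell\le L$, the finest being $\eps\triangleq s_L$. We fix $\theta\triangleq10^{-2}$ and $\eta\triangleq10^{-10}$.

\subsection{Discretization with the Christoffel Function}

At accuracy $\eps$, the rewards behave like polynomials of degree about $\Lambda(1/\eps)$. Write $\varphi(x)\triangleq e^{-x^2/(2\varsigma_0^2)}$.

\begin{lemma}[Polynomial structure]
\label{lem:poly}
(a) There is a constant $C\ge1$ such that, with $n\triangleq\lceil C\Lambda(1/\eps)\rceil$, every $g$ with $\|g\|_{\mathcal H_k}\le B$ is uniformly within $\eps/4$ of a polynomial of degree at most $n$ on $\cD$.
(b) If $M\ge1$ and $p$ is a polynomial of degree at most $2M$ with $|p|\le1$ on $\cD$, then $\|\varphi p\|_{\mathcal H_k}\le(CM)^M$.
\end{lemma}
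\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

Let $\mathcal P$ be the space of real polynomials of degree less than $n$. For $A\subseteq\cD$ of positive measure, the reciprocal Christoffel function is
\begin{equation}
K_A(x)\triangleq\max_{0\ne q\in\mathcal P}\frac{q(x)^2}{\int_Aq^2}.
\label{eq:christoffel}
\end{equation}
It is the sum of the squares of an $L^2(A)$-orthonormal basis of $\mathcal P$, so $\int_AK_A=n$. By~\eqref{eq:christoffel}, it can only increase when $A$ shrinks.

Consider finitely many disjoint intervals with union $A$, and call $\int_IK_A$ the \emph{mass} of an interval $I$. Suppose each of them has mass at least $\eta$. The operation $\textsc{Split}$ cuts each interval, of mass $m$ say, into $\lfloor m/\eta\rfloor$ disjoint intervals of equal mass, called \emph{cells}. Each cell has mass in $[\eta,2\eta]$, so there are at most $N\triangleq n/\eta$ cells. If some cells are discarded, the masses of the others, recomputed for the smaller union, remain at least $\eta$. Hence $\textsc{Split}$ can be applied repeatedly, and the number of cells never exceeds $N$. It maps the empty family to itself. The midpoint of a cell is its \emph{node}.

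\subsection{Movement-Aware Sweeps}

Time is divided into rounds $j=0,1,\dots$ of deterministic lengths $H_j$, where
\begin{gather*}
L_j\triangleq\min\{L,\lfloor j/2\rfloor\},\qquad\eps_j\triangleq s_{L_j},\qquad b_\ell\triangleq\frac{8(L-\ell+1)}{s_\ell},\\
S_j\triangleq N\sum_{\ell\le L_j}b_\ell,\qquad H_j\triangleq\frac{205S_j}{\eps_j}+\Big\lceil\frac{6C_0}{\eps_j}\Big\rceil.
\end{gather*}
Note that $2b_\ell\le b_{\ell+1}\le4b_\ell$ for $\ell<L$.

Round $j$ starts with a family of cells $\cC_{j,\ell}$, with union $A_{j,\ell}$, for each level $\ell\le L_j$. The coarsest family is always $\cC_{j,0}=\textsc{Split}(\{\cD\})$. The round also inherits a finitely supported \emph{holding distribution} $\mu_j$ and a \emph{reference reward} $\nu_j\in[0,1]$. Initially $\mu_0$ is the point mass at $x_0$, and $\nu_0=0$.

A \emph{sweep} visits a list of points from left to right, coinciding nodes of different levels being listed separately. A move of length $d$ takes $\lceil d/\rho_{\max}\rceil$ \emph{transit} slots, whose observations are ignored. Every other slot yields a \emph{sample}. A \emph{test} with threshold $\lambda$ at a level-$\ell$ node samples that node repeatedly. It \emph{fails}, and stops, as soon as the sum of $\lambda-r_t$ over its samples reaches $b_\ell$. Round $j$ consists of three sweeps.

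\subsubsection{Screen}
Sweep the nodes of all levels together. At a level-$\ell$ node, run a test with threshold $\nu_j-8s_\ell$ for at most $b_\ell/s_\ell$ samples. The cell \emph{survives} if the test does not fail. For $\ell<L_{j+1}$, let $\cC_{j+1,\ell+1}$ be the result of applying $\textsc{Split}$ to the surviving level-$\ell$ cells.

Thus a cell moves down one level per round, and one sweep serves all levels. A test from $r$ rounds ago has seen more drift, but it was also run at a tolerance $4^r$ times as large.

\subsubsection{Climb}
Sweep the same nodes again with a rising threshold. For $m\ge0$ put
\begin{equation}
d_m\triangleq\eps_j(1+\theta)^m,\qquad\lambda_m\triangleq\nu_j+\sum_{i<m}d_i,\qquad\text{so that}\quad d_m=\eps_j+\theta(\lambda_m-\nu_j).
\label{eq:ladder}
\end{equation}
The sweep passes through the \emph{stages} $m=1,2,\dots$ for which $\lambda_m\le1$. In stage $m$, the current node is tested with threshold $\lambda_m$, and the antenna moves to the next node when the test fails. The stage is \emph{complete} once it has collected $h_m\triangleq\lceil S_j/d_m\rceil$ samples in total. Any unfinished test is then abandoned, and the next stage begins with a fresh test at the current node. The sweep ends when the last node fails or no stage is left.

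Let $\mu_{j+1}$ be the empirical distribution of the positions sampled in the last complete stage. If no stage is complete, let $\mu_{j+1}=\mu_j$.

\subsubsection{Hold}
Sweep the support of $\mu_{j+1}$. Divide the non-transit slots left in the round among these points in proportion to $\mu_{j+1}$, rounding each share up or down. Let $\nu_{j+1}$ be the average of these samples, clipped to $[0,1]$.

\subsubsection{Feasibility}
Each sweep has at most $S_j$ stops and covers a distance of at most $2D$. It therefore uses at most $2D/\rho_{\max}+S_j$ transit slots. Screen takes at most $S_j/\eps_j$ samples. Every stage has $d_m\le2\le S_j$ by~\eqref{eq:ladder}, so Climb takes at most $\sum_{m\ge1}2S_j/d_m=200S_j/\eps_j$ samples. At least $S_j/\eps_j$ samples are thus left for Hold.

\section{Regret Analysis}
\label{sec:analysis}

We never ask all tests to be correct at once, since that would require a union bound over the nodes. We instead bound the probability that any one poor position is still inside a cell, and show that such pointwise bounds reproduce themselves from round to round.

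\subsection{Preliminaries}

The Christoffel function controls oscillation because of the following inequality.

\begin{lemma}[Bernstein inequality for a general majorant]
\label{lem:bern}
Let $p$ be a real polynomial of degree at most $n$, let $u>0$, and let $w\ge\max\{u,|p|\}$ be continuous on $\cD$. Let $q_x\in\mathcal P$ represent evaluation at $x$ for the inner product $\int_{\cD}qq'w^{-2}$ of $q,q'\in\mathcal P$. Then
\[
|p'(x)|\le\frac{2\pi}{u}\,q_x(x),\qquad x\in\cD.
\]
\end{lemma}
\begin{IEEEproof}
Put $f=q_xw^{-2}$ on $\cD$ and $f=0$ elsewhere. The quotient $(p(y)-p(z))/(y-z)$ belongs to $\mathcal P$ in each variable and equals $p'(x)$ at $y=z=x$. The reproducing property, used twice, and symmetry give
\[
p'(x)=\iint\frac{p(y)-p(z)}{y-z}f(y)f(z)\,dy\,dz
=2\lim_{\delta\downarrow0}\int p(y)f(y)\int_{|y-z|>\delta}\frac{f(z)}{y-z}\,dz\,dy.
\]
The inner integral converges in $L^2(\mathbb R)$ to $\pi$ times the Hilbert transform of $f$, and that transform is an isometry~\cite{stein}. Hence $|p'(x)|\le2\pi\|pf\|_2\|f\|_2\le(2\pi/u)\|q_x/w\|_2^2=(2\pi/u)q_x(x)$.
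\end{IEEEproof}

Set $g_t=g_T$ for $t>T$, and let $t_j$ be the first slot of round $j$. Writing $\mu(f)$ for $\int f\,d\mu$, define
\[
g_j^\star\triangleq\max_xg_{t_j}(x),\qquad\Delta_j\triangleq g_j^\star-g_{t_j},\qquad G_j\triangleq\mu_j(\Delta_j),\qquad\zeta_j\triangleq\nu_j-\mu_j(g_{t_j}).
\]
Thus $G_j$ is the gap of the holding distribution, and $\nu_j=g_j^\star-G_j+\zeta_j$. The drift in round $j$ is $v_j\triangleq\sum_{t_j\le t<t_{j+1}}\|g_{t+1}-g_t\|_\infty$. All errors will be compared with the deterministic scale
\begin{equation}
a_j\triangleq\eps+2^{1-j}+\sum_{i\le j}2^{i-j}v_i.
\label{eq:scale}
\end{equation}
Since $\eps_j\le\eps+2^{1-j}\le3\eps_j$, we have, for $i\le j$,
\begin{equation}
\eps_j+v_j\le a_j,\qquad a_i\le2^{j-i}a_j,\qquad v_i+\dots+v_j\le2^{j-i}a_j.
\label{eq:scale2}
\end{equation}
We also use
\begin{equation}
e^{-b_\ell u/2}\le(\eps/u)^2\qquad\text{for }u\ge s_\ell.
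\label{eq:tail}
\end{equation}
With $y=u/s_\ell\ge1$, this is the inequality $4(L-\ell+1)y\ge2\ln y+2(L-\ell)\ln4$.

\begin{lemma}[Effect of the noise]
\label{lem:noise}
The following hold in round $j$, with (a) and (b) conditional on the history at the start of the test.
\begin{enumerate}
\item[(a)] Let $u\ge s_\ell$. If the mean reward at a level-$\ell$ node is at least $\lambda+u$ throughout the round, a test with threshold $\lambda$ fails with probability at most $(\eps/u)^8$.
\item[(b)] Let $u\ge s_\ell$. If that mean is at most $\nu_j-8s_\ell-2u$ throughout the round, the cell survives with probability at most $(\eps/u)^2$.
\item[(c)] $\Pr(|\zeta_j|>3u)\le2(\eps/u)^2$ for $u\ge a_j$.
\item[(d)] There is an event $\mathcal E_j$ with $\Pr(\mathcal E_j^c)\le C\eps^2$ on which every test, of level $\ell$ and threshold $\lambda$ say, satisfies $\sum(\lambda-r_t)\le2b_\ell$.
\end{enumerate}
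\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemmas}.
\end{IEEEproof}

\subsection{Bounding the Tracking Error}

We follow two deterministic quantities:
\begin{align*}
U_j&\triangleq\sup_{u>0}\,(u/a_j)^2\Pr(G_j>u),\\
W_j&\triangleq\sup\big\{(\Delta_i(y)/a_i)^2\Pr(y\in A_{i,\ell}):\ i\le j,\ \ell\le L_i,\ \Delta_i(y)\ge80s_\ell\big\},
\end{align*}
with $\sup\emptyset=0$. The first measures the quality of the holding distribution, and the second the chance that a poor position has been kept. Let $\eta'\triangleq128\pi\eta<4.1\cdot10^{-8}$.

\begin{lemma}[Resolution]
\label{lem:res}
Fix $j$, $\ell\le L_j$, $y\in\cD$, and $u\ge s_\ell$. The probability that $y$ lies in a cell of $\cC_{j,\ell}$ whose node $x$ satisfies $|\Delta_j(x)-\Delta_j(y)|\ge u$ is at most $\eta'W_j(a_j/u)^2$.
\end{lemma}
\begin{IEEEproof}
Write $A=A_{j,\ell}$. By Lemma~\ref{lem:poly}, $\Delta_j$ is within $u/4$ of a polynomial $p$ of degree at most $n$. On the event in question, $|p(x)-p(y)|\ge u/2$. Consider the case $x>y$. The cell then contains the shortest interval $I=[y,y']$ with $\int_I|p'|=u/2$, so $\int_IK_A\le2\eta$. The interval $I$ is deterministic, and if it does not exist, this case cannot occur.

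Apply Lemma~\ref{lem:bern} with the deterministic majorant $w=u+\Delta_j$. For $z\in I$, let $\varpi_z$ be the probability measure on $\cD$ with density $q_z^2w^{-2}/q_z(z)$. Taking $q=q_z$ in~\eqref{eq:christoffel} gives
\[
K_A(z)\ge\frac{q_z(z)}{\int_Aw^2\,d\varpi_z}\ge\frac{u\,|p'(z)|}{2\pi\int_Aw^2\,d\varpi_z}.
\]
The mixture $\varpi\triangleq(2/u)\int_I|p'(z)|\varpi_z\,dz$ is a deterministic probability measure. Integrating over $I$ and applying Jensen's inequality to the reciprocal, we obtain $2\eta\ge u^2/(4\pi\int_Aw^2d\varpi)$. That is, $\int_Aw^2d\varpi\ge u^2/(8\pi\eta)$.

Where $\Delta_j<80u$ we have $w^2\le(81u)^2\le u^2/(16\pi\eta)$, and elsewhere $w^2\le4\Delta_j^2$. Therefore
\[
\int4\Delta_j(z)^2\,\mathbf 1\{z\in A,\ \Delta_j(z)\ge80u\}\,d\varpi(z)\ge\frac{u^2}{16\pi\eta}.
\]
The left side has expectation at most $4W_ja_j^2$. By Markov's inequality, this case has probability at most $64\pi\eta W_j(a_j/u)^2$. The case $x<y$ is symmetric.
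\end{IEEEproof}

\begin{lemma}[A good node is retained]
\label{lem:keep}
Let $s_\ell\ge a_j$, which implies $\ell\le L_j$. Except with probability $(4+2\eta'W_j)(a_j/s_\ell)^2$, some level-$\ell$ node $x$ of round $j$ has $\Delta_j(x)\le s_\ell$.
\end{lemma}
\begin{IEEEproof}
Fix $y$ with $\Delta_j(y)=0$. We follow it from level $0$ in round $j-\ell$ to level $\ell$ in round $j$. For $0\le r\le\ell$, put $i=j-r$ and $s=s_{\ell-r}=4^rs_\ell$. Then $\ell-r\le L_i$, and~\eqref{eq:scale2} gives $a_i\le2^ra_j\le s$ and $\Delta_i(y)\le2s$.

Exclude the event of Lemma~\ref{lem:res} for $(i,\ell-r,y,s)$, which has probability at most $\eta'W_j4^{-r}(a_j/s_\ell)^2$. Exclude also $|\zeta_i|>3s$, which has probability at most $2(\eps/s)^2$. Both events are determined before round $i$.

If $y\in A_{i,\ell-r}$, the node of its cell now has $\Delta_i\le3s$. Its mean reward during round $i$ is at least $g_i^\star-4s\ge\nu_i-7s$. By Lemma~\ref{lem:noise}(a), its screening test fails with probability at most $(\eps/s)^2$, and we exclude this event too.

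Since $(\eps/s)^2\le16^{-r}(a_j/s_\ell)^2$, the excluded probabilities sum over $r$ to at most the stated bound. Outside these events, induction from $A_{j-\ell,0}=\cD$ gives $y\in A_{j,\ell}$. The first exclusion for $r=0$ shows that the node of its cell has gap at most $s_\ell$.
\end{IEEEproof}

\begin{lemma}[Tracking error]
\label{lem:track}
For every $j$, $U_j\le C$ and $W_j\le C$. Consequently, $\E G_j+\E|\zeta_j|\le Ca_j$.
\end{lemma}
\begin{IEEEproof}
\emph{Poor positions.} Level $0$ contributes nothing to $W_{j+1}$, because gaps are at most one. Let $\ell<L_{j+1}$ and $\Delta_{j+1}(y)=20u\ge80s_{\ell+1}$, so that $u\ge s_\ell$. We claim that
\begin{equation}
\Pr(y\in A_{j+1,\ell+1})\le(3+U_j+\eta'W_j)(a_j/u)^2.
\label{eq:recW}
\end{equation}
This is trivial if $u<a_j$. Otherwise $v_j\le u$, so $\Delta_j(y)\ge18u$. Exclude the event of Lemma~\ref{lem:res} for $(j,\ell,y,u)$, the event $G_j>u$, and the event $|\zeta_j|>3u$. If $y\in A_{j,\ell}$, the node of its cell then has mean reward at most $g_j^\star-16u$ throughout the round. Its screening threshold is $\nu_j-8s_\ell\ge g_j^\star-12u$. Lemma~\ref{lem:noise}(b) and (c) now give~\eqref{eq:recW}.

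\emph{The holding distribution.} We claim that, for all $u>0$,
\begin{equation}
\Pr(G_{j+1}>22u)\le(C+\theta^2U_j+2\eta'W_j)(a_j/u)^2.
\label{eq:recU}
\end{equation}
We may assume $a_j\le u\le1$. Choose $\ell$ with $u\le s_\ell<4u$, and consider the following conditions.
\begin{enumerate}
\item[(i)] The event $\mathcal E_j$ holds, $G_j\le u/\theta$, and $|\zeta_j|\le3u$.
\item[(ii)] Some level-$\ell$ node has $\Delta_j\le s_\ell$. Call the leftmost such node $x$.
\item[(iii)] The node $x$ fails no Climb test whose threshold is at most $g_j^\star-9u$.
\item[(iv)] In every complete stage $m$, the average noise is at most $u+d_m$.
\end{enumerate}
The failure probabilities of (i) and (ii) are bounded by Lemma~\ref{lem:noise}, the definition of $U_j$, and Lemma~\ref{lem:keep}.

For (iii), the mean at $x$ stays at least $g_j^\star-5u$. The node is tested at most once per stage, and the thresholds are at least $\eps$ apart. Lemma~\ref{lem:noise}(a) bounds the failure probability by $\sum_{i\ge0}(\eps/(4u+i\eps))^8\le C(\eps/u)^2$.

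For (iv), the slots of a stage are chosen predictably. The sub-Gaussian tail bound and~\eqref{eq:tail} at level $L_j$ show that stage $m$ violates (iv) with probability at most
\[
e^{-h_m(u+d_m)^2/2}\le e^{-S_ju/2}e^{-S_jd_m/2}\le(\eps/u)^2(1+\theta)^{-2m}.
\]
These terms sum to at most $C(\eps/u)^2$. Thus (i)--(iv) hold except with the probability allowed in~\eqref{eq:recU}.

Assume that they hold. Let $m$ be the last complete stage, with $m=0$ if there is none. Then
\begin{equation}
\lambda_{m+1}>g_j^\star-9u.
\label{eq:top}
\end{equation}
Otherwise $\lambda_{m+1}\le1$, so stage $m+1$ was available, and the sweep can only have ended because every node failed at a threshold of at most $\lambda_{m+1}$. This contradicts (iii).

If $m\ge1$, then $\mathcal E_j$ gives $\sum(\lambda_m-r_t)\le2S_j\le2h_md_m$ over stage $m$. Allowing for the noise by (iv) and for the drift $v_j\le u$, we get
\[
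\mu_{j+1}(g_{t_j})\ge\lambda_m-3d_m-3u=\lambda_{m+1}-4d_m-3u.
\]
The same bound holds for $m=0$, because then $\mu_{j+1}(g_{t_j})=\nu_j-\zeta_j$. By~\eqref{eq:ladder}, $d_m\le u+\theta(\lambda_{m+1}-\nu_j)$, and by (i), $\nu_j\ge g_j^\star-u/\theta-3u$. With~\eqref{eq:top}, this yields
\[
\mu_{j+1}(g_{t_j})\ge(1-4\theta)\lambda_{m+1}+4\theta\nu_j-7u\ge g_j^\star-20u.
\]
Hence $G_{j+1}\le20u+2v_j\le22u$, which proves~\eqref{eq:recU}.

\emph{Induction.} Since $a_j\le2a_{j+1}$, the two claims imply
\[
W_{j+1}\le\max\{W_j,\ 1600(3+U_j+\eta'W_j)\},\qquad U_{j+1}\le1936(C+\theta^2U_j+2\eta'W_j).
\]
We have $U_0\le1$ and $W_0=0$. Moreover, $1936(\theta^2+4000\eta')<0.6$ and $1600(1+2000\eta')<1601$. For a large enough constant $C'$, the bounds $U_j\le C'$ and $W_j\le2000C'$ therefore pass from $j$ to $j+1$. The last assertion follows by integrating the tail bounds for $G_j$ and $\zeta_j$.
\end{IEEEproof}

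\subsection{Main Results}

From round $2L$ on, the round length is of order
\begin{equation}
H(\eps)\triangleq\frac{\Lambda(1/\eps)}{\eps^2}+\frac{C_0}{\eps}.
\end{equation}
Summing Lemma~\ref{lem:track} over the rounds gives a bound for every depth.

\begin{proposition}[Regret at a fixed depth]
\label{prop:depth}
Under Assumptions~\ref{as:reward} and~\ref{as:noise}, for every $T$ and $x_0$, MoveZoom with depth $L$ and $\eps=4^{-L}$ satisfies
\begin{equation}
\bar\cR_T\le C\Big(\underbrace{\eps T}_{\textnormal{probing and travel}}+\underbrace{H(\eps)V_T}_{\textnormal{drift}}+\underbrace{\Lambda(1/\eps)/\eps+C_0(L+1)}_{\textnormal{start-up}}\Big).
\label{eq:depth}
\end{equation}
In every realization, it travels at most $CD(T/H(\eps)+L+1)$.
\end{proposition}

Let $L(V)$ be the largest $L\ge0$ with $VH(4^{-L})\le4^{-L}T$, if there is one.

\begin{theorem}[Regret of MoveZoom]
\label{thm:upper}
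Let Assumptions~\ref{as:reward} and~\ref{as:noise} hold, and let $V\ge\max\{1,V_T\}$. Run MoveZoom with depth $L(V)$, or stay at $x_0$ if $L(V)$ is undefined. Then
\begin{equation}
\cR_T\le\bar\cR_T\le C\Psi(V)=C\min\Big\{T,\ \big(\Lambda(T/V)V\big)^{1/3}T^{2/3}+\sqrt{C_0VT}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Both statements are proved in Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Let the noise be independent $\mathcal N(0,R^2)$ with $R>0$. There are constants $c_0,c>0$ such that the following holds whenever $V\ge1$ and $1+C_0\le c_0T$. For every policy, some sequence satisfying Assumption~\ref{as:reward} and $V_T\le V$ has $\cR_T\ge c\Psi(V)$.

If in addition $C_0\ge12$, the bound $\cR_T\ge c\min\{T,\sqrt{C_0VT}\}$ holds even for policies that are shown all of $g_t$ before choosing $x_t$.
\end{theorem}
\begin{IEEEproof}
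See Appendix~\ref{app:lower}.
\end{IEEEproof}

The minimax regret in this range is thus $\Theta(\Psi(V))$. Some restriction on $C_0$ is necessary: if $c_{\rm e}$ is a large multiple of $T$, the oracle never moves and a fixed antenna has zero regret.

The rate has three regimes. While $C_0$ is below order $(\Lambda^2T/V)^{1/3}$, movement costs only a constant factor. In particular, a fixed actuator has exponent $2/3$ rather than $7/8$. Between that point and $C_0=T/V$, the movement term dominates, and perfect causal CSI does not improve the order. Beyond it, the regret is linear.

The two theorems also determine how far the antenna must travel.

\begin{corollary}[Travel needed for a given regret]
\label{cor:travel}
Let $V\ge1$ and let the noise be as in Theorem~\ref{thm:lower}. There are constants $C_1,c_1$ such that, for $C_1\Psi(V)\le\cR\le c_1T$, the least worst-case expected travel among policies with worst-case regret at most $\cR$ is $\Theta(DVT/\cR)$.
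\end{corollary}
\begin{IEEEproof}
Raise $c_{\rm e}$ by $y/D$, where $y=\alpha\cR^2/(VT)$. This raises $C_0$ by $y$, and $\sqrt{yVT}=\sqrt\alpha\,\cR$. For small $\alpha$ and large $C_1$, Theorem~\ref{thm:upper} at the raised cost gives $\bar\cR_T\le\cR$. This quantity bounds both the original regret and $y/D$ times the expected travel.

Conversely, a policy with regret at most $\cR$ and expected travel at most $DM$ has regret at most $\cR+yM$ at the raised cost, since $\mathrm{OPT}_T$ can only decrease. Now take $\alpha$ large and then $c_1$ small. The inequality $\Psi(V)\le\cR\le c_1T$ gives $1+C_0+y\le c_0T$, and Theorem~\ref{thm:lower} gives $\cR+yM\ge2\cR$. Hence $M\ge VT/(\alpha\cR)$.
\end{IEEEproof}

Finally, the budget need not be known.

\begin{theorem}[Unknown variation budget]
\label{thm:adaptive}
Under Assumptions~\ref{as:reward} and~\ref{as:noise}, there is a randomized policy that uses no information about $V_T$ and satisfies $\cR_T\le\bar\cR_T\le C\Psi\big(V_T+\log_2^2(2T)\big)$.
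\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:adaptive}.
\end{IEEEproof}

\begin{remark}[Small budgets]
If $V_T\le V<1$, choose $\eps$ within a factor of four of $\sqrt{\Lambda(T)/T}+(\Lambda(T)V/T)^{1/3}+\sqrt{C_0V/T}$, and stay at $x_0$ if this exceeds one. Proposition~\ref{prop:depth} then gives
\[
\cR_T=O\Big(\sqrt{\Lambda(T)T}+(\Lambda(T)V)^{1/3}T^{2/3}+\sqrt{C_0VT}+C_0\log(2T)\Big).
\]
We do not claim that the last term is tight.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We determined the minimax regret of CSI-free MA positioning jointly in the horizon, the variation budget, and the actuator parameters. It is the sum of a term $(\Lambda V)^{1/3}T^{2/3}$, caused by the lack of CSI, and a term $\sqrt{C_0VT}$, caused by having to move before the future of the channel is known. The bounds concern expected regret. Their numerical constants are very large, so MoveZoom establishes the rate but is not offered as a practical replacement for MoveUCB at short horizons. Lemma~\ref{lem:bern} is one-dimensional, and the corresponding rates for planar regions and for arrays remain open.

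\appendices

\section{Proof of Proposition~\ref{prop:depth} and Theorem~\ref{thm:upper}}
\label{app:upper}

Call $\max_xg_t(x)-g_t(x_t)\in[0,1]$ the \emph{loss} of slot $t$. Then $\bar\cR_T$ is the expected total of loss and energy. Both are nonnegative, so we may complete the round that contains slot $T$.

\emph{Travel and Hold.} In round $j$, the transit losses and the energy total at most $6C_0+3S_j\le H_j\eps_j$. The Hold samples lose at most $H_j(G_{j+1}+2v_j)+S_j$, where the last term covers the rounding.

\emph{Tests.} On $\mathcal E_j$, a level-$\ell$ screening test has $\sum(\nu_j-r_t)\le2b_\ell+8s_\ell\cdot b_\ell/s_\ell=10b_\ell$. A Climb stage $m$ with $h$ samples has $\sum(\nu_j-r_t)\le2S_j-h(\lambda_m-\nu_j)$. This is nonpositive for a complete stage with $m\ge3$, since then
\[
h_m(\lambda_m-\nu_j)\ge S_j\sum_{i=1}^m(1+\theta)^{-i}\ge2S_j.
\]
At most three other stages occur. Hence $\sum(\nu_j-r_t)\le16S_j$ over all test samples of the round.

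The loss of a test sample is at most $v_j+G_j+|\zeta_j|+(\nu_j-r_t)+\xi_t$. There are at most $201S_j/\eps_j$ such samples, chosen predictably. Their noise sum therefore has expected absolute value at most $(201S_j/\eps_j)^{1/2}\le15S_j$. The event $\mathcal E_j^c$ contributes at most $CH_j\eps^2$. By Lemma~\ref{lem:track}, the expected loss and energy of round $j$ total at most $CH_j(a_j+a_{j+1})$.

\emph{Summation.} We have $H_j\le H_{2L}=\Theta(H(\eps))$. By~\eqref{eq:scale},
\[
\bar\cR_T\le C\sum_jH_j\eps_j+CH(\eps)V_T.
\]
The rounds $j\ge2L$ contribute at most $\eps(T+H_{2L})$ to the sum. For $j<2L$ we have $H_j\eps_j\le C(S_j+C_0)$, and $b_{\ell+1}\ge2b_\ell$ gives $\sum_{j<2L}S_j\le4Nb_L=32N/\eps$. This proves~\eqref{eq:depth}. There are at most $2L+1+T/H_{2L}$ rounds, each covering at most $6D$, which proves the travel bound.

\emph{Tuning.} If $L(V)$ is undefined, then $V(\Lambda(1)+C_0)>T$, so $\Psi(V)\ge cT$. Staying at $x_0$ loses at most $T$.

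Otherwise let $L=L(V)$ and $\eps=4^{-L}$. Since $L+1\le1/\eps$ and $V\ge1$, the start-up term is at most $H(\eps)\le VH(\eps)\le\eps T$. Thus $\bar\cR_T\le C\eps T$. The definition of $L(V)$ also gives $\eps^{-3}\le T/V$, so $\Lambda(4/\eps)\le C\Lambda(T/V)$. By maximality, $\eps T/4<VH(\eps/4)$. Hence either $\eps^3\le C\Lambda(T/V)V/T$ or $\eps^2\le CC_0V/T$. As $\eps\le1$, we conclude that
\begin{equation}
4^{-L(V)}T\le C\Psi(V),
\label{eq:tuning}
\end{equation}
which proves the theorem.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We work in the original units. It suffices to bound the average regret over a random sequence drawn before play begins.

\subsection{The Movement Term}

As in metrical task systems~\cite{borodin}, the oracle gains by knowing the future. We make each change too short-lived to be worth following, although favorable runs of changes are worth following.

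Assume $C_0\ge12$. Replace $V$ by $\min\{V,T/C_0\}$, which is still at least one. It then suffices to prove $\cR_T\ge c\sqrt{C_0VT}$. Define
\[
\omega(x)=\alpha x(D-x)\varphi(x),\qquad\psi(x)=\frac{x\varphi(x)}{D\varphi(D)}.
\]
Let $\chi$ equal $0$ on $[0,D/3]$, equal $1$ on $[2D/3,D]$, and be linear in between. By Lemma~\ref{lem:poly}(b), we can fix $\alpha,\delta_0>0$ so that, for $0\le\delta\le\delta_0$, the functions $-\omega\pm\delta\psi$ satisfy Assumption~\ref{as:reward} and are bounded by $1/2$ in absolute value. Since $\psi-\chi$ is Lipschitz and vanishes at both endpoints, we may also require $\delta_0|\psi-\chi|\le\omega/2$.

For some constant $\gamma\in(0,1]$, every feasible step satisfies
\begin{equation}
\gamma C_0|\chi(x_t)-\chi(x_{t-1})|\le\tfrac12\omega(x_t)+c_{\rm e}|x_t-x_{t-1}|.
\label{eq:toll}
\end{equation}
If $c_{\rm e}D\ge C_0/2$, this holds because $\chi$ is $3/D$-Lipschitz. Otherwise $D/\rho_{\max}\ge C_0/2\ge6$. In that case the left side is at most $6\gamma$, and it vanishes unless $x_t\in[D/6,5D/6]$, where $\omega$ is bounded away from zero.

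Let $\delta=\delta_1\sqrt{C_0V/T}$ for a constant $\delta_1\le\min\{\delta_0,\gamma\}$, and let $h=\lfloor\gamma C_0/\delta\rfloor\ge\gamma C_0/(2\delta)$. Divide the horizon into blocks of $h$ slots, the last possibly shorter. On each block let $g_t=-\omega+\sigma\delta\psi$, with an independent uniform sign $\sigma$. For small $\delta_1$,
\[
V_T\le2\delta\|\psi\|_\infty T/h\le4\|\psi\|_\infty\delta_1^2V/\gamma\le V.
\]

\emph{The policy.} Consider a block of length $h'\le h$. Let $z$ be the position just before it, and let $J$ be the total variation of $\chi(x_t)$ over it, starting from $z$. By~\eqref{eq:toll}, the net reward in the block is at most
\[
\sum_t\sigma\delta\chi(x_t)-\gamma C_0J\le\sigma\delta h'\chi(z)+(\delta h-\gamma C_0)J\le\sigma\delta h'\chi(z).
\]
The position $z$ is independent of $\sigma$, even if $g_t$ is shown before $x_t$ is chosen. The expected net reward of the policy is therefore at most zero.

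\emph{The oracle.} Form groups of $m=\lceil(24/\gamma)^2\rceil$ consecutive full blocks. Since $h\le C\sqrt{C_0T/V}$, there is at least one group when $c_0$ is small. In each group, head at full speed for $D$ if the signs have a positive sum, and for $0$ otherwise. After the last group, head for $0$. Each trip costs at most $C_0$ in energy and forgone reward.

The rewards at $0$ and $D$ are $0$ and $\sigma\delta$. The positive part of a sum of $m$ signs has mean at least $\sqrt m/4$. Each group thus earns at least $\delta h\sqrt m/4-C_0\ge2C_0$ in expectation. Hence
\[
\E\,\mathrm{OPT}_T\ge C_0\lfloor T/(mh)\rfloor\ge c\,\delta T\ge c\sqrt{C_0VT}.
\]

\subsection{The Estimation Term}

We use the block construction of~\cite{besbes} and the change of measure of~\cite{auer02}, with polynomial bumps. Related stationary constructions appear in~\cite{iwazaki}.

Let $z_0$ be a large constant, fixed after $\delta_2$ below, and take $c_0\le1/z_0$. Replacing $V$ by $\min\{V,T/z_0\}\ge1$ changes $\Psi(V)$ by at most a constant factor. We may thus assume $z\triangleq T/V\ge z_0$. Put $e_0=\varphi(D)$ and
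\[
M=\lceil4/e_0\rceil+\lfloor c_2\Lambda(z)\rfloor,\qquad h=\lceil M^{1/3}z^{2/3}\rceil,\qquad\delta=\delta_2\sqrt{M/h}.
\]
We choose $c_2>0$ so small that $\sqrt M(CM)^M\le C'z^{1/3}$ for all $z\ge1$, with $C\ge1$ from Lemma~\ref{lem:poly}(b) and some constant $C'$. For large $z_0$ we have $h\le T$ and $e_0\delta h/4\ge12$.

Let $y_1,\dots,y_M$ be the zeros of the Chebyshev polynomial $\mathsf T_M$. The Hermite--Fej\'er polynomials
\[
p_i(y)=(1-yy_i)\Big(\frac{\mathsf T_M(y)}{M(y-y_i)}\Big)^2
\]
have degree at most $2M-1$, are nonnegative on $[-1,1]$, sum to one, and satisfy $p_i(y_i)=1$~\cite{fejer}. Transport them affinely to $\cD$ and put $\psi_i=\varphi p_i$. Then $\psi_i\ge0$, $\sum_i\psi_i\le1$, and $\max\psi_i\ge e_0$. For small $\delta_2\le\min\{1,Re_0/2\}$, each $\delta\psi_i$ satisfies Assumption~\ref{as:reward}.

On each of $\lfloor T/h\rfloor$ blocks of $h$ slots, let $g_t=\delta\psi_i$ with an independent uniform index $i$. Let $g_t=0$ afterwards. Then $V_T\le\delta T/h\le\delta_2V$.

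Condition on the history before a block, and let $Y_i=\sum_t\psi_i(x_t)\in[0,h]$ over the block. Let $\E_i$ refer to the reward $\delta\psi_i$ and $\E_0$ to the zero reward. The relative entropy of the law under the zero reward with respect to that under $\delta\psi_i$ is at most $\delta^2\E_0Y_i/(2R^2)$. The inequalities of Pinsker and Jensen, with $\sum_iY_i\le h$, give
\[
\frac1M\sum_i\E_iY_i\le\frac hM+\frac{h\delta}{2R}\sqrt{\frac hM}=h\Big(\frac1M+\frac{\delta_2}{2R}\Big)\le\frac{e_0h}2.
\]
The oracle earns at least $e_0\delta h-C_0$ per block by heading for the peak. The average regret is therefore at least $\lfloor T/h\rfloor(e_0\delta h/2-C_0)$.

\subsection{Combination}

Let $X=\delta T=\Theta((\Lambda(z)V)^{1/3}T^{2/3})$, and note that $\delta h=\Theta(X^2/(VT))$. If $C_0\le e_0\delta h/4$, then $\sqrt{C_0VT}\le CX$, and the second construction gives regret at least $e_0X/8\ge c\Psi(V)$. Otherwise $C_0\ge12$ and $X\le C\sqrt{C_0VT}$, and the first construction gives $c\Psi(V)$.\hfill$\blacksquare$

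\section{Proof of Theorem~\ref{thm:adaptive}}
\label{app:adaptive}

Put $\kappa=\log_2(2T)$ and $\bar V=V_T+\kappa^2$. If $L(\kappa^2)$ is undefined, the policy stays at $x_0$. This suffices, because then $\Psi(\bar V)\ge cT$.

Otherwise, for $\ell\le L(\kappa^2)$, let $\tau_\ell$ be the least power of two that is at least $\kappa H(s_\ell)$. Then $\ell+1\le\kappa$ and
\begin{equation}
s_\ell^{-2}\le\tau_\ell\le2\kappa H(s_\ell)\le2s_\ell T.
\label{eq:tau}
\end{equation}
Consider a fresh run of depth $\ell$ on an interval $I$ of at most $\tau_\ell$ slots, with variation $V_I$. By Proposition~\ref{prop:depth}, from any starting position,
\begin{equation}
\text{its expected loss is at most }C\big(s_\ell\tau_\ell+H(s_\ell)V_I\big).
\label{eq:fresh}
\end{equation}
Its energy is always at most $CC_0\kappa$.

\emph{The policy.} It runs epochs $\ell=L(\kappa^2),\dots,1,0$ in this order, until slot $T$. Epoch $\ell$ consists of blocks $\beta=1,2,\dots$ of $\tau_\ell$ slots. In each block, draw an index $i\in\{1,\dots,\ell\}$ with probability $p_i=1/(2i^2)$, and no index with the remaining probability.

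If no index is drawn, fill the block with a fresh run of depth $\ell$. If $i$ is drawn, divide the block into pieces of length $\tau_{\ell-i}$ and choose one uniformly as the \emph{trial}. Use a fresh run of depth $\ell-i$ on the trial, and fresh runs of depth $\ell$ before and after it.

Let $\bar r_\beta$ be the average observation in the trial. Let $\bar\nu_\beta$ be the average observation in block $\beta-1$, clipped to $[0,1]$, with $\bar\nu_1=0$. Both averages include transit slots. Define
\[
Z_{\beta,i}=\frac{\tau_\ell}{p_i}(\bar r_\beta-\bar\nu_\beta)\ \text{ if $i$ is drawn in block $\beta$},\qquad Z_{\beta,i}=0\ \text{ otherwise}.
\]
The epoch ends with an \emph{alarm} after the first block at which $\sum_\beta Z_{\beta,i}>\Gamma3^is_\ell T$ for some $i$. The constant $\Gamma$ is chosen below.

Since $C_0\kappa\le s_\ell\tau_\ell$, the energy of epoch $\ell$ is at most $Cs_\ell T$. By~\eqref{eq:tau}, so is the loss of a block cut off by the horizon. In particular $\bar\cR_T\le CT$, which settles the case where $L^\star\triangleq L(\bar V)$ is undefined. It remains to bound the losses in complete blocks when $L^\star$ exists.

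\emph{What the statistic measures.} Condition on the history at the start of epoch $\ell$, and write $\tau=\tau_\ell$. Sums over $\beta$ run over the complete blocks of the epoch. Whether block $\beta$ is one of them is known before it starts.

Let $X_\beta$ be the loss of block $\beta$, and $Y_\beta$ the absolute value of its noise sum. Let $O_\beta$ and $V_\beta$ be the sums of $\max_xg_t(x)$ and of $\|g_{t+1}-g_t\|_\infty$ over its slots. Then $\E\sum Y_\beta\le T/\sqrt\tau\le s_\ell T$ and $|\tau\bar\nu_{\beta+1}-O_\beta+X_\beta|\le Y_\beta$. Shifting the index gives, for every $m$,
\begin{equation}
\sum_{\beta\le m}(X_\beta-Y_\beta)\le\sum_{\beta\le m}(O_\beta-\tau\bar\nu_\beta)\le\sum_{\beta\le m}(X_\beta+Y_\beta)+\tau.
\label{eq:shift}
\end{equation}
Averaging~\eqref{eq:fresh} over the location of the trial gives
\begin{equation}
\E[Z_{\beta,i}\mid\text{past}]=O_\beta-\tau\bar\nu_\beta-F_{\beta,i},\qquad0\le F_{\beta,i}\le C\big(s_{\ell-i}\tau+H(s_{\ell-i})V_\beta\big),
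\label{eq:mean}
\end{equation}
where $F_{\beta,i}/\tau$ is the conditional expectation of the average loss in the trial. Let $Z'_{\beta,i}$ be the part of $Z_{\beta,i}$ contributed by the average noise in the trial. By~\eqref{eq:tau},
\begin{equation}
\E\sum_\beta(Z'_{\beta,i})^2\le\frac{T\tau}{p_i\tau_{\ell-i}}\le\frac{2\cdot4^i}{p_i}(s_\ell T)^2.
\label{eq:noisepart}
\end{equation}

\emph{Epochs $\ell>L^\star$.} Take $i=\ell-L^\star$. The sum $\sum Z_{\beta,i}$ exceeds its threshold by at most its last term, which is at most $\tau/p_i+\max_\beta|Z'_{\beta,i}|$. By~\eqref{eq:tau} and~\eqref{eq:noisepart},
\[
\E\sum Z_{\beta,i}\le(\Gamma+C)3^is_\ell T=(\Gamma+C)(3/4)^is_{L^\star}T.
\]
By~\eqref{eq:shift} and~\eqref{eq:mean}, $\E\sum X_\beta\le\E\sum(Z_{\beta,i}+F_{\beta,i}+Y_\beta)$. The epochs are disjoint, so over all of them the terms $F_{\beta,i}$ total at most $C(s_{L^\star}T+H(s_{L^\star})V_T)\le Cs_{L^\star}T$. The other terms form geometric series. These epochs thus cost at most $C(1+\Gamma)s_{L^\star}T$ in total.

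\emph{Epochs $\ell\le L^\star$.} Now $H(s_\ell)\bar V\le s_\ell T$. Also $s_{\ell-i}\tau_{\ell-i}\le2s_\ell\tau$ and $H(s_{\ell-i})\le H(s_\ell)$. Applying~\eqref{eq:fresh} to the at most three runs in each block gives $\E\sum X_\beta\le Cs_\ell T$.

We show that an alarm is unlikely. For $\beta\ge2$, the difference $\bar r_\beta-\bar\nu_\beta$ is the average noise in the trial plus three terms:
\begin{itemize}
\item the difference between the averages of $\max_xg_t(x)$ over the trial and over block $\beta-1$, of size at most $V_{\beta-1}+V_\beta$;
\item minus the average loss in the trial;
\item the term $O_{\beta-1}/\tau-\bar\nu_\beta$, of size at most $(X_{\beta-1}+Y_{\beta-1})/\tau$.
\end{itemize}
Each of the three lies in $[-1,1]$, so its square is at most its absolute value. For $\beta=1$, the part other than the noise lies in $[0,1]$. Hence
\[
\E\sum Z_{\beta,i}^2\le C\,\E\sum(Z'_{\beta,i})^2+\frac{C\tau}{p_i}\Big(\tau(1+V_T)+\E\sum(F_{\beta,i}+X_\beta+Y_\beta)\Big)\le\frac{C4^i}{p_i}(s_\ell T)^2.
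\]
Here we used $\tau^2(1+V_T)\le4\kappa^2H(s_\ell)^2\bar V\le4(H(s_\ell)\bar V)^2\le4(s_\ell T)^2$.

By~\eqref{eq:shift} and~\eqref{eq:mean}, an alarm requires either $\sum(X_\beta+Y_\beta)+\tau>\Gamma s_\ell T/2$, or that the martingale part of some $\sum Z_{\beta,i}$ exceed $\Gamma3^is_\ell T/2$. By the inequalities of Markov and Doob, its probability is at most
\[
\frac C\Gamma+\frac C{\Gamma^2}\sum_{i\ge1}i^2(4/9)^i,
\]
where $C$ does not depend on $\Gamma$. Fix $\Gamma$ so that this is at most $1/8$. Epoch $L^\star-i$ is then reached with probability at most $8^{-i}$, and its conditional expected cost is at most $C4^is_{L^\star}T$. Summing over all epochs gives $\bar\cR_T\le Cs_{L^\star}T$, and~\eqref{eq:tuning} completes the proof.\hfill$\blacksquare$

\section{Proof of Supporting Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:poly}}

(a) The spectral measure of~\eqref{eq:kernel} is a point mass plus finitely many Gaussians. Its moment of order $2m$ is therefore at most $(Cm)^m$ for $m\ge1$. This moment equals $\partial_x^m\partial_{x'}^mk(x,x')$ at $x'=x$, so the reproducing property gives $|g^{(m)}|\le B(Cm)^{m/2}$. The Taylor polynomial of degree $m-1$ thus has error at most $B(Cm)^{m/2}D^m/m!\le(C'/m)^{m/2}$ on $\cD$. Since $\Lambda(z)\ln\Lambda(z)=\Theta(\ln(16+z))$, this is at most $\eps/4$ once $m$ is a large enough multiple of $\Lambda(1/\eps)$.

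(b) Expanding $p$ in the Chebyshev polynomials of $\cD$ shows that its monomial coefficients are at most $C^M$ in absolute value. We have
\[
e^{-(x-x')^2/(2\varsigma_0^2)}=\sum_{m\ge0}\frac{\varphi(x)x^m\,\varphi(x')x'^m}{\varsigma_0^{2m}m!},
\]
and the other summands of $k$ are positive semidefinite. Hence $\|\varphi x^m\|_{\mathcal H_k}\le\varsigma_0^m\sqrt{m!}/\sigma_0$. Summing over $m\le2M$ gives the claim.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:noise}}

(a) During the test, $\exp(2u\sum(\lambda-r_t))$ is a nonnegative supermartingale starting at one. By Ville's inequality, it reaches $e^{2ub_\ell}$ with probability at most $e^{-2ub_\ell}$. Now apply~\eqref{eq:tail}.

(b) Let $m=b_\ell/s_\ell$. Survival requires $\sum(\lambda-r_t)<ms_\ell\le mu$ after $m$ samples, where $\lambda=\nu_j-8s_\ell$. The noise sum must then exceed $mu$. This has probability at most $e^{-mu^2/2}\le e^{-b_\ell u/2}$, and~\eqref{eq:tail} applies.

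(c) For $j=0$ we have $|\zeta_0|\le1\le a_0$. For $j\ge1$, the preceding Hold has $h\ge S_{j-1}/\eps_{j-1}$ samples, on a schedule fixed at its start. Clipping cannot increase the error. Drift and rounding contribute at most $v_{j-1}+S_{j-1}/h\le a_{j-1}\le2u$. The average noise exceeds $u$ in absolute value with probability at most $2e^{-hu^2/2}$. Since $u\ge\eps_j\ge\eps_{j-1}/4$, we have $hu\ge S_{j-1}/4\ge b_{L_j}$, and~\eqref{eq:tail} applies at level $L_j$.

(d) Let $\mathcal E_j$ be the event that every test sample of round $j$ has $|\xi_t|\le b_0-1=8L+7$. There are at most $201S_j/\eps_j\le C\eps^{-3}$ such samples, chosen predictably. Each violates the bound with conditional probability at most $2e^{-(8L+7)^2/2}\le2\eps^5$, so $\Pr(\mathcal E_j^c)\le C\eps^2$. Before the last sample of a test, the sum of $\lambda-r_t$ is below $b_\ell$. Since $\lambda\le1$ and $g_t\ge0$, on $\mathcal E_j$ the last sample adds at most $b_0\le b_\ell$.\hfill$\blacksquare$

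\end{document}
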